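# The Watson Concentration Estimate: Closed-Form Bounds that Tighten with Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood estimation for the Watson distribution requires inverting the Kummer ratio $M'(a,c,\kappa)/M(a,c,\kappa)$. Sra and Karp (*J. Multivariate Anal.*, 114, 2013) enclosed the inverse between closed-form bounds, but in the Watson case the relative width of their enclosure does not tend to zero as the dimension grows. We derive closed-form bounds that lie strictly inside theirs for all $c>a>0$. The new relative width vanishes to fourth order at both ends of the range, where the old one vanishes to first order. For fixed $a$ it is $O(c^{-3})$ at each point and $O(c^{-1/2})$ uniformly, and we prove that no algebraic formula of bounded degree has a better uniform rate. We also give a one-line recursion whose $n$-th term is a rational approximation, with explicit two-sided error bounds that are $O(c^{-n-1})$ at each point. In the von Mises–Fisher case this last estimate is uniform.

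## 1 Introduction

Fitting a Watson distribution to axial data comes down to an eigenvector and a single number. The number, the concentration $\kappa$, is the awkward part: it solves an equation involving a ratio of confluent hypergeometric functions, and that ratio is hard to evaluate in high dimensions. Closed-form bounds on $\kappa$ avoid the evaluation, and the gap between them certifies the answer.

The standard bounds are those of Sra and Karp [10, Theorem 3.2]. Their gap stays open as the dimension grows. For example, if the leading eigenvalue of the scatter matrix is $1/2$, the ratio of their best upper and lower bounds tends to $(1+\sqrt3)/2$.

We improve their theorem in three ways: (i) we give strictly tighter closed-form bounds, for all parameters, whose ratio tends to one uniformly as the dimension grows; (ii) we give explicit bounds of every asymptotic order; and (iii) we determine the best uniform rate that an algebraic formula of bounded degree can achieve.

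### 1.1 Related Work

After [10], the closest work is that of Sablica and Hornik [6]. They bound the Kummer ratio, use these bounds to start monotonically convergent sequences for it, and add to the list of bounds for its inverse. Further bounds on the ratio appear in [7, 8]. Kalmykov and Karp [3, Example 3] prove an inequality which, in the notation of Section 3, reads $\kappa(r)<T+1/r$ for $r>a/c$. Its relative error is of order $c^{-2}$ for fixed $a$ and $r$, but it needs $a\ge1$, whereas the Watson case has $a=1/2$.

The case $c=2a$ concerns ratios of modified Bessel functions and the von Mises–Fisher (vMF) distribution. Here Hornik and Grün [2] bound the inverse by inverting Amos-type inequalities. For the ratio itself, Segura and Suzuki [9] recently reached accuracy $O(\nu^{-3})$ when the order $\nu$ and the argument grow together.

We know of no earlier closed-form enclosure of the inverse with the rates obtained here. Our pointwise comparison is with [10]; we do not claim that our bounds beat those of [3] or [6] at every point.

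Two ideas are borrowed. Proving bounds by comparison in a first-order differential equation is a standard method, reviewed by Segura [8]. Working with the differential equation of the *inverse* function, and drawing closed-form approximations from it, was done for the vMF distribution by Nonnenmacher and Sahani [5]. Our main new tool is a one-parameter family of quadratics, together with a simple differential equation for the parameter at which the quadratic gives the exact answer. The proofs are collected in the appendix.

## 2 Background

The Watson density on the unit sphere of $\mathbb R^p$, $p\ge2$, is proportional to $e^{\kappa(\mu^Tx)^2}/M(\frac12,\frac p2,\kappa)$. Here $M$ is Kummer's function. For $c>a>0$ it has the representation

$$M(a,c,\kappa)=\frac{\Gamma(c)}{\Gamma(a)\Gamma(c-a)}\int_0^1e^{\kappa t}t^{a-1}(1-t)^{c-a-1}\,dt,\tag{2.1}$$

and it satisfies $\kappa M''+(c-\kappa)M'-aM=0$ [1, Chapter 4].

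### 2.1 Maximum Likelihood Estimation

The estimate of the concentration solves

$$\boxed{\,g(a,c;\kappa):=\frac{M'(a,c,\kappa)}{M(a,c,\kappa)}=r,\qquad c>a>0,\quad 0<r<1,\,}\tag{2.2}$$

where $a=1/2$, $c=p/2$, and $r$ is an extreme eigenvalue of the scatter matrix [4, Section 10.3.2]. The vMF problem is also a case of (2.2). If $\bar r$ is the mean resultant length, take $c=2a=p-1$ and $r=(1+\bar r)/2$; the vMF concentration estimate is then $\kappa/2$.

By (2.1), $g$ and $g'$ are the mean and variance of a random variable $X\in(0,1)$ with density proportional to $e^{\kappa t}t^{a-1}(1-t)^{c-a-1}$. Thus $g$ increases from $0$ to $1$, and (2.2) has a unique solution $\kappa(r)$. This solution is real-analytic in $r$ and vanishes at $r_0:=a/c$.

## 3 Solving for $\kappa$

Throughout, $b=c-a$ and

$$\alpha=\frac ar,\qquad\beta=\frac b{1-r},\qquad R=\alpha+\beta,\qquad\Pi=\alpha\beta,$$

$$T=\beta-\alpha=\frac{cr-a}{r(1-r)},\qquad S=R-c=\frac{a(1-r)}r+\frac{br}{1-r}.$$

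### 3.1 The bounds of Sra and Karp

In this notation the three bounds of [10] are

$$L=T\Bigl(1+\frac1\beta\Bigr),\qquad B=\frac T2\Bigl(1+\sqrt{1+\frac{4(c+1)}\Pi}\Bigr),\qquad U=T\Bigl(1+\frac1\alpha\Bigr).$$

They satisfy $L<\kappa<B<U$ for $r>r_0$, and $L<B<\kappa<U$ for $r<r_0$.

### 3.2 Sharper bounds on the solution $\kappa$

We embed $B$ in a family. For a weight $w\ge0$, put $A_w=w(S-2)+2\Pi$ and

$$\Psi(r;w)=T\left(1+\frac{2(w+2c+2)}{A_w+\sqrt{A_w^2+4(w+2c+2)(wR+2\Pi)}}\right).\tag{3.1}$$

Then $\Psi(r;0)=B(r)$. Our bounds come from two positive weights.

The function $S$ is strictly convex, and $S(r_0)=c$. Its minimum is $\sigma_*=2\sqrt{ab}$, attained at $r_*=\sqrt a/(\sqrt a+\sqrt b)$. Define

$$\sigma(r)=S\bigl(\operatorname{median}\{r_0,r,r_*\}\bigr),\qquad\theta=1+\frac{2\sqrt{ab}+|b-a|}{4ab}.$$

Thus $\sigma(r)\in[\sigma_*,c]$ is the least value of $S$ between $r_0$ and $r$. Also $\theta\le1+1/(2\min\{a,b\})$, so $\theta\le2$ in every Watson or vMF problem. The two weights are

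$$\begin{aligned}w_+&=S(S+1)+\min\{5,R+1\}\max\{c-S,0\},\\ w_-&=\max\Bigl\{\frac{c+1}c\,\sigma^2,\ \ \frac{S^2}{\theta^4},\ \ S^2-5\theta^4R\Bigr\}.\end{aligned}\tag{3.2}$$

**Theorem 3.1.** *Let $c>a>0$, and put $P(r)=\Psi(r;w_+)$ and $Q(r)=\Psi(r;w_-)$.*

1. *For $a/c<r<1$,*
$$L(r)<P(r)<\kappa(r)<Q(r)<B(r).$$
2. *For $0<r<a/c$,*
$$B(r)<Q(r)<\kappa(r)<P(r)<U(r).$$
3. *At $r=a/c$ all these functions vanish. For every other $r$,*
$$0<\frac{Q(r)}{P(r)}-1<20\,\theta^9\,\frac{(c+1)(S+c)}{S^5}.\tag{3.3}$$
*Moreover, $Q/P-1=O(|r-a/c|^3)$ as $r\to a/c$.*

*Proof.* Lemma A.4 produces a weight $\omega(r)$ for which (3.1) is exact. Theorems A.5 and A.6 show that $w_-<\omega<w_+$. Section A.4 deduces the three statements. ∎

### 3.3 Asymptotic precision of the bounds

**Corollary 3.2.** *For fixed $a$ and $c$, the relative width $Q/P-1$ is $O(r^4)$ as $r\to0$ and $O((1-r)^4)$ as $r\to1$. For fixed $a$ and $r$, it is $O(c^{-3})$ as $c\to\infty$. For all parameters,*

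$$\sup_{r\ne a/c}\Bigl(\frac{Q(r)}{P(r)}-1\Bigr)\le\frac{5\theta^9}4\,\frac{c(c+1)}{(ab)^{5/2}}.\tag{3.4}$$

*The right side of (3.4) is $O(c^{-1/2})$ for fixed $a$, and $O(c^{-3})$ when $a$ and $b$ grow proportionally.*

*Proof.* Apply (3.3). We have $S\sim a/r$ as $r\to0$, $S\sim b/(1-r)$ as $r\to1$, and $S\sim cr/(1-r)$ as $c\to\infty$ with $a$ and $r$ fixed. For (3.4), note that $(S+c)/S^5$ decreases in $S$, that $S\ge\sigma_*$, and that $\sigma_*\le c$. ∎

### 3.4 Bounds of every order

Define rational functions of $r$ by

$$\kappa_0(r)=\frac{cr-a}{r(1-r)},\qquad\kappa_{n+1}(r)=\frac{cr-a+\kappa_n(r)/\kappa_n'(r)}{r(1-r)}.\tag{3.5}$$

By induction $\kappa_n\sim b/(1-r)$ as $r\to1$, so no $\kappa_n$ is constant and the recursion is well defined. For example, $\kappa_1=T(1+1/S)$.

**Theorem 3.3.** *Let $c>a>0$ and $n\ge1$, and put $\eta=75\theta^2n(S+c)/S^2$. At every $r\ne a/c$ where $\eta\le1$,*

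$$\exp\Bigl(-\frac{2\theta\eta^n}S\Bigr)<\frac{\kappa(r)}{\kappa_n(r)}<\exp\Bigl(\frac{2\theta\eta^n}S\Bigr).\tag{3.6}$$

The proof is in Section A.5. For fixed $a$ and $n$, the condition $\eta\le1$ holds near $r=0$ and $r=1$, and it holds at any given $r$ once $c$ is large.

In the vMF case $a=b$ we have $S\ge c$ everywhere. So if $c\ge150\theta^2n$, then

$$\sup_{r\ne1/2}\Bigl|\log\frac{\kappa(r)}{\kappa_n(r)}\Bigr|\le\frac{2\theta}c\Bigl(\frac{150\theta^2n}c\Bigr)^n.$$

Choosing $n=\lfloor c/(150e\theta^2)\rfloor$ makes this exponentially small in the dimension. The same estimate holds in the Watson case over the whole range of negative $\kappa$, since there too $S\ge c$.

### 3.5 The uniform rate is optimal

For fixed $a$, Theorem 3.3 leaves out a window in which $r$ is of order $c^{-1/2}$. This window limits every algebraic formula of bounded degree.

**Theorem 3.4.** *Fix $a>0$ and $k\ge1$. There are constants $\varepsilon_0>0$ and $c_0$ with the following property. Let $c\ge c_0$, and let $f:(0,1)\to\mathbb R$ satisfy $H(r,f(r))=0$ for all $r$, where $H$ is a nonzero real polynomial of total degree at most $k$. Then*

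$$\sup_{r\ne a/c}\Bigl|\frac{f(r)}{\kappa(r)}-1\Bigr|\ge\varepsilon_0\,c^{-1/2}.$$

The proof is in Section A.6. The coefficients of $H$ may depend on $a$ and $c$ in any way, and $f$ need not be continuous. So the theorem covers every formula built from a bounded number of arithmetic operations, square roots and case distinctions, including $P$ and $Q$.

Table 1 collects the rates. The column for [10] follows by expanding $B/L$ and $B/U$.

| Regime | Sra and Karp (exact order) | Theorem 3.1 | Theorem 3.3 |
|---|---|---|---|
| $r\to0$ | $r$ | $O(r^4)$ | $O(r^{n+1})$ |
| $r\to a/c$ | $\lvert r-a/c\rvert$ | $O(\lvert r-a/c\rvert^3)$ | – |
| $r\to1$ | $1-r$ | $O((1-r)^4)$ | $O((1-r)^{n+1})$ |
| $c\to\infty$; $a$, $r$ fixed | $1$ | $O(c^{-3})$ | $O(c^{-n-1})$ |
| $c=2a\to\infty$; worst $r$ | $c^{-1}$ | $O(c^{-3})$ | $O(c^{-n-1})$ |
| $c\to\infty$; $a$ fixed, worst $r$ | $1$ | $O(c^{-1/2})$, optimal | – |

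*Table 1: Relative widths of the enclosures of $\kappa(r)$.*

## 4 Numerical Illustration

The constant in (3.3) is generous, and in practice one simply evaluates $P$ and $Q$. Table 2 does this for the Watson case at $r=1/2$.

| $p$ | $L$ | $P$ | $Q$ | $B$ |
|---|---|---|---|---|
| 3 | 1.5000 | 1.6910 | 1.6927 | 1.7248 |
| 10 | 8.888 | 9.850 | 10.161 | 11.660 |
| 100 | 98.98 | 100.03 | 100.43 | 134.73 |
| 1000 | 998.998 | 1000.003 | 1000.005 | 1364.159 |

*Table 2: Bounds on $\kappa(1/2)$ for $a=1/2$ and $c=p/2$, rounded outwards.*

## 5 Conclusions

We enclosed the inverse Kummer ratio between closed-form bounds that strictly improve those of Sra and Karp for all parameters. The new enclosure closes uniformly as the dimension grows, at the best rate available to a formula of bounded degree. Outside one window, the recursion (3.5) gives certified accuracy of any order. We have not optimised the constants in (3.2) or (3.6); smaller ones would help in moderate dimensions.

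## Appendix A: Mathematical Details

### A.1 Some useful identities

Write $\gamma=c+1$ and

$$\mathcal Df=(cr-a)f'(r).$$

Thus $\mathcal Df>0$ means that $f$ increases as $r$ moves away from $r_0$, on either side. At a corner of a piecewise smooth function we use the one-sided derivative from the side of $r_0$.

Direct differentiation gives $\mathcal D\alpha=\alpha(\alpha-c)$ and $\mathcal D\beta=\beta(\beta-c)$. Hence

$$\mathcal DT=ST,\qquad\mathcal D\Pi=\Pi(S-c),\qquad W:=\mathcal DS=\mathcal DR=SR-2\Pi.\tag{A.1}$$

We need two estimates for $W$:

$$W\ge S(S-c),\qquad|W|<S(S+|b-a|)<SR.\tag{A.2}$$

The first holds because $cS-\Pi=(c-\alpha)(\beta-c)=(cr-a)^2/(r(1-r))\ge0$. For the second, put $d=br/(1-r)-a(1-r)/r$. Then $W=Td$, $T=d+b-a$ and $|d|<S$.

**Lemma A.1 (Comparison).** *Let $u$ be continuous and piecewise smooth on $(0,1)$. Then $u>0$ for all $r\ne r_0$ under either of the following conditions:*

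*(i) $u(r_0)>0$, and $\mathcal Du>0$ at every zero of $u$;*

*(ii) $u(r_0)=0$, and $\mathcal Du>0$ at every $r\ne r_0$ where $u\le0$.*

*Proof.* (i) On either side of $r_0$, the zero nearest to $r_0$ would have $\mathcal Du\le0$.

(ii) Suppose $u(r_1)\le0$ with $r_1\ne r_0$. The minimum of $u$ between $r_0$ and $r_1$ is then attained at a point other than $r_0$. At that point $u\le0$ and $\mathcal Du\le0$, a contradiction. ∎

### A.2 The inverse Kummer ratio

Let $V=g'(a,c;\kappa(r))$ be the variance of $X$, and define

$$N(r)=\frac{r(1-r)-V}V=\frac{\mathbb E[X(1-X)]}{\operatorname{Var}X}.$$

This function is positive and real-analytic on $(0,1)$.

**Lemma A.2.** *We have $\kappa=T(1+1/N)$ and*

$$\mathcal DN=N(N+1)(S-N).\tag{A.3}$$

*In particular, $N(r_0)=c$ and $N'(r_0)=\frac{c+1}{c+2}S'(r_0)$.*

*Proof.* Since $M''/M=V+r^2$, Kummer's equation reads $\kappa\,(r(1-r)-V)=cr-a$. This is the first claim. As $\kappa'=1/V$, it also gives $\mathcal D\kappa=N\kappa$. Take the logarithmic derivative of $\kappa=T(1+1/N)$ and use (A.1):

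$$N=S+\mathcal D\log(1+1/N)=S-\frac{\mathcal DN}{N(N+1)}.\tag{A.4}$$

This is (A.3), which extends to $r_0$ by continuity. Evaluating (A.3) and its derivative at $r_0$ gives the last two claims. ∎

The constant $\theta$ is chosen so that $(\theta-1)\sigma_*^2=\sigma_*+|b-a|$. Since $c\ge\sigma_*$, it follows that

$$(\theta-1)x^2\ge x+|b-a|\quad\text{for }x\ge\sigma_*,\qquad\text{and}\qquad c(\theta-1)\ge1.\tag{A.5}$$

**Lemma A.3.** *For $r\ne r_0$ we have $N>\sigma$ and $N>S/\theta$.*

*Proof.* Put $u=N-\sigma$. By (A.3),

$$\mathcal Du+N(N+1)u=N(N+1)(S-\sigma)-\mathcal D\sigma.$$

For $r\notin\{r_0,r_*\}$ the right side is positive. Indeed, either $S>\sigma$ and $\mathcal D\sigma=0$, or $S=\sigma$ and $\mathcal D\sigma<0$. On either side of $r_0$, multiply $u$ by the integrating factor $\exp\int N(N+1)(cr-a)^{-1}dr$, which tends to $0$ at $r_0$. The product starts at $0$ and increases strictly away from $r_0$. So $u>0$.

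Next, $N-S/\theta$ is positive at $r_0$. At a zero of this function, $S=\theta N$ and $N>\sigma_*$. Then (A.2), (A.3) and (A.5) give

$$\mathcal D(N-S/\theta)>(\theta-1)N^2(N+1)-N(\theta N+|b-a|)=N\bigl[(\theta-1)N^2-N-|b-a|\bigr]\ge0.$$

Apply Lemma A.1(i). ∎

We now construct the exact weight. Define

$$\Delta=-N^2+(S-2)N+R=(N+2)(S-N)+c-S,\qquad E=\gamma N^2-\Pi(N+1).\tag{A.6}$$

**Lemma A.4 (The exact weight).** *Both $\Delta$ and $E$ are positive for $r\ne r_0$ and have a double zero at $r_0$. The function $\omega=2E/\Delta$ is positive and analytic on $(0,1)$, with $\omega(r_0)=c(c+1)$. It satisfies*

$$(\omega+2\gamma)N^2=\bigl(\omega(S-2)+2\Pi\bigr)N+\omega R+2\Pi,\tag{A.7}$$

$$\mathcal D\omega=2\Pi(N+1)+\omega\bigl[(S-2)N+S-\omega\bigr],\tag{A.8}$$

$$\mathcal D\omega=F(\omega),\qquad\text{where }F(x):=N^2(x+2\gamma)-x(x+c).\tag{A.9}$$

*Proof.* Put $G=(N-\alpha)(\beta-N)=-N^2+RN-\Pi$. Expanding shows that $E=(N+1)G-N\Delta$. From (A.1) and (A.3),

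$$\begin{aligned}\mathcal D\Delta&=(N+1)\bigl[N(S-N)(S-2N-2)+SR-2\Pi\bigr]\\&=(N+1)\bigl[2G+(S-2N)\Delta\bigr]\\&=2E+\bigl[(N+1)S-2N^2\bigr]\Delta,\end{aligned}\tag{A.10}$$

and

$$\begin{aligned}\mathcal DE&=(N+1)\bigl[(2\gamma N-\Pi)N(S-N)-\Pi(S-c)\bigr]\\&=(N+1)\bigl[\Pi\Delta+2(S-N)E\bigr].\end{aligned}\tag{A.11}$$

At $r_0$ we have $\alpha=\beta=N=S=c$, so $\Delta=0$. At the same point, $\alpha'<0<\beta'$ and $S'=\alpha'+\beta'$, so Lemma A.2 gives $\alpha'<N'<\beta'$. Hence $G=G_2t^2+O(t^3)$ with $G_2>0$, where $t=r-r_0$.

Now $\mathcal D=ct\,d/dt$. Comparing Taylor coefficients in the second line of (A.10) gives

$$\Delta=\Delta_2t^2+O(t^3),\qquad c(c+3)\Delta_2=2(c+1)G_2.$$

Therefore $E=E_2t^2+O(t^3)$, with $E_2=(c+1)G_2-c\Delta_2=\frac12c(c+1)\Delta_2$. This proves the assertions at $r_0$, and positivity near $r_0$.

As long as $\Delta$ and $E$ remain positive, (A.10) and (A.11) bound $\mathcal D\log\Delta$ and $\mathcal D\log E$ from below by functions continuous on $(0,1)$. So neither $\Delta$ nor $E$ can reach zero as $r$ moves away from $r_0$.

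Finally, (A.7) restates $\omega\Delta=2E$. The quotient rule with (A.10) and (A.11) gives (A.8). Substituting (A.7) into (A.8), with $R=S+c$, gives (A.9). ∎

### A.3 Bounds on the exact weight

For fixed $r$, the function $F(x)/x$ decreases on $x>0$. Apply Lemma A.1(ii) to $\pm\log(v/\omega)$ to obtain the following test. If $v$ is positive, continuous and piecewise smooth, with $v(r_0)=c(c+1)$, then

$$\begin{aligned}\mathcal Dv>F(v)\ \text{ for all }r\ne r_0&\quad\Longrightarrow\quad\omega<v\ \text{ for all }r\ne r_0,\\ \mathcal Dv<F(v)\ \text{ for all }r\ne r_0&\quad\Longrightarrow\quad\omega>v\ \text{ for all }r\ne r_0.\end{aligned}\tag{A.12}$$

**Theorem A.5 (Upper weight).** *For $r\ne r_0$ we have $\omega<w_+$.*

*Proof.* The function $v=w_+$ is positive and equals $c(c+1)$ at $r_0$. We verify $\mathcal Dv>F(v)$ for each of its three formulas. Each case includes its boundary, so the corners are covered.

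*Case i: $S\ge c$.* Here $v=S(S+1)$. Since $\Delta>0$, (A.6) gives $N<S$. Thus

$$F(v)<S^2(v+2\gamma)-v(v+c)=-S(S-1)(S-c)\le(2S+1)S(S-c)\le\mathcal Dv,$$

where the last step uses (A.2).

*Case ii: $S\le c$ and $R\le4$.* Here $v=c(c+1)$. Since $\Delta=(N+1)(S-N)-(N-c)$ is positive, we have $N<c$. Thus

$$F(v)<c^2(v+2\gamma)-v(v+c)=0=\mathcal Dv.$$

*Case iii: $S\le c$ and $R\ge4$.* Put $h=c-S\ge0$. Then $v=S(S+1)+5h$ and $\mathcal Dv=(2S-4)W$. We claim that

$$\mathcal Dv\ge-(2S^2+4S)h.$$

If $S\ge2$, this follows from $W\ge-Sh$. If $S<2$, then $W<SR$ gives $\mathcal Dv\ge-(4-2S)(2S^2+Sh)$. The claim follows because $4-2S\le4$, and $4-2S\le h$ by $R=2S+h\ge4$.

Expanding with $c=S+h$ gives

$$v+2\gamma=S^2+3S+7h+2,\qquad v(v+c)-S^2(v+2\gamma)=h(4S^2+16S+30h).$$

Therefore

$$\mathcal Dv-F(v)\ge h(2S^2+12S+30h)-(N^2-S^2)(S^2+3S+7h+2).\tag{A.13}$$

If $N<S$, the right side is positive. Otherwise put $k=N-S\ge0$. Then $\Delta>0$ says that $k(k+S+2)<h$. So $N^2-S^2=k(k+2S)$ is less than $2h$. Since $k<h/2$, it is also less than $h^2/4+Sh$. The term subtracted in (A.13) is therefore less than

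$$2h(S^2+3S+7h)+2\Bigl(\frac{h^2}4+Sh\Bigr)=h\Bigl(2S^2+8S+\frac{29}2h\Bigr),$$

and the right side of (A.13) is again positive. Now apply (A.12). ∎

**Theorem A.6 (Lower weight).** *For $r\ne r_0$ we have $\omega>w_-$.*

*Proof.* We treat the three terms of $w_-$ in order. Each step uses the one before it.

*First term.* Let $v=\gamma\sigma^2/c$, so that $v(r_0)=c(c+1)$. From $N>\sigma$ and $\sigma\le c$,

$$F(v)>\sigma^2(v+2\gamma)-v(v+c)=v\Bigl(c-\frac{\sigma^2}c\Bigr)\ge0\ge\mathcal Dv.$$

Thus $\omega>v$ by (A.12). In particular, $\omega>\sigma_*^2$.

*Second term.* Let $v=S^2/\theta^4$. Then $\omega>v$ at $r_0$. Suppose that $\omega=v$ at some point, and write this common value as $m^2$ with $m>\sigma_*$. There $S=\theta^2m$, and $N>\theta m$ by Lemma A.3. By (A.9) and (A.2),

$$\begin{aligned}\frac{\mathcal D(\omega-v)}{m^2}&>\theta^2(m^2+2\gamma)-m^2-c-2\bigl(\theta^2m+|b-a|\bigr)\\&=2\bigl[(\theta-1)m^2-m-|b-a|\bigr]+\bigl[(\theta-1)m-(\theta+1)\bigr]^2\\&\qquad+\bigl[c(2\theta^2-1)+\theta^2-2\theta-1\bigr].\end{aligned}$$

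By (A.5), the first bracket is nonnegative, and $c(2\theta^2-1)>2c(\theta^2-1)\ge2\theta+2$. So the last bracket is positive, and Lemma A.1(i) gives $\omega>v$.

*Third term.* Let $K=5\theta^4$ and $v=S^2-KR$. Again $\omega>v$ at $r_0$. Suppose that $\omega=v$ at some point. Then $v>0$ there, so $S>K>5$ and $\gamma<R$. Put $j=1+2\gamma/\omega$. By (A.7), $jN>S-2$. Hence (A.8) gives

$$j\,\frac{\mathcal D\omega}\omega>(S-2)^2+S-\omega-2\gamma=KR-3S-2c+2>(K-3)R.$$

On the other hand, the previous step gives $S^2<\theta^4\omega$. So $KR=S^2-\omega<(\theta^4-1)\omega$, and thus $j<1+2(\theta^4-1)/K$. Also $\mathcal Dv=(2S-K)W<2S^2R$. Consequently

$$j\,\frac{\mathcal Dv}\omega<\Bigl(2\theta^4+\frac45(\theta^4-1)\Bigr)R\le(K-3)R.$$

Hence $\mathcal D(\omega-v)>0$ at this point, and Lemma A.1(i) finishes the proof. ∎

### A.4 Bounds on $\kappa$

*Proof of Theorem 3.1.* At $r_0$ all the functions vanish because $T=0$. Fix $r\ne r_0$, and define

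$$\phi(y)=Ry^2+(S-2)y-1,\qquad\chi(y)=\gamma-\Pi y(1+y).$$

For $w\ge0$, the quadratic

$$w\phi(y)-2\chi(y)=(wR+2\Pi)y^2+A_wy-(w+2\gamma)\tag{A.14}$$

has exactly one positive root $y_w$. It is negative on $[0,y_w)$ and positive beyond $y_w$. Formula (3.1) says that $\Psi(r;w)=T(1+y_w)$. The quadratic $\phi$ has the same sign pattern about its positive root, which we call $y_\infty$.

*The enclosure.* Put $y=1/N$. By Lemma A.4,

$$\phi(y)=\Delta/N^2>0,\qquad\chi(y)=E/N^2>0,\qquad\omega\phi(y)=2\chi(y).$$

So (A.14), evaluated at $y$, equals $(w-\omega)\phi(y)$. Write $y_P=y_{w_+}$ and $y_Q=y_{w_-}$. Theorems A.5 and A.6 give $y_P<y<y_Q$.

*Comparison with $L$, $B$ and $U$.* The signs of $\phi(y)$ and $\chi(y)$ show that $y_\infty<y<y_0$. For $w>0$, the quadratic (A.14) equals $-2\chi(y_\infty)<0$ at $y_\infty$, and $w\phi(y_0)>0$ at $y_0$. Hence

$$y_\infty<y_P<y<y_Q<y_0.$$

If $r>r_0$, then $\alpha<c<\beta$, and

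$$\beta^2\phi(1/\beta)=(\beta+1)(\alpha-c)-(\beta-c)<0.$$

So $1/\beta<y_\infty$. If $r<r_0$, interchanging $\alpha$ and $\beta$ gives $1/\alpha<y_\infty$. Add $1$ to these inequalities and multiply by $T$, which has the sign of $r-r_0$. This proves parts 1 and 2.

*The width.* The function $\phi$ is convex, with $\phi(0)=-1$ and $\phi(y_P)>0$. So its slope between $y_P$ and $y_Q$ exceeds $1/y_P>N$. Since $\chi$ is decreasing on $[0,\infty)$,

$$N(y_Q-y_P)<\phi(y_Q)-\phi(y_P)=\frac{2\chi(y_Q)}{w_-}-\frac{2\chi(y_P)}{w_+}<2\chi(y)\Bigl(\frac1{w_-}-\frac1{w_+}\Bigr).$$

Therefore

$$0<\frac QP-1<y_Q-y_P<\frac{2E}{N^3}\cdot\frac{w_+-w_-}{w_+w_-}.\tag{A.15}$$

Now $E<\gamma N^2$, $N>S/\theta$ and $w_+w_->S^4/\theta^4$. Also

$$w_+-w_-\le S+5c+5\theta^4R\le10\theta^4R.$$

Substituting these into (A.15) gives (3.3).

Finally, $w_+$ and $w_-$ are Lipschitz near $r_0$, and both equal $c(c+1)$ at $r_0$. Since $E$ has a double zero there, (A.15) is $O(|r-r_0|^3)$. ∎

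### A.5 The rational approximations

*Proof of Theorem 3.3.* Put $\ell(x)=\log(1+1/x)$ and $N_k=\mathcal D\kappa_{k-1}/\kappa_{k-1}$ for $k\ge1$. By (3.5) and (A.1),

$$\kappa_k=T(1+1/N_k),\qquad N_1=S,\qquad N_{k+1}=S+\mathcal D\ell(N_k).$$

*The residual.* Fix a point where $\eta\le1$, and put

$$\varepsilon=\frac{25nR}{S^2}=\frac\eta{3\theta^2}\le\frac13.$$

We show that at this point

$$N_n\ge S/2,\qquad|N_{n+1}-N_n|\le\tfrac12S\varepsilon^n.\tag{A.16}$$

In the variable $\tau=\log(r/(1-r))$ we have $\mathcal D=T\,d/d\tau$, with

$$S(\tau)=ae^{-\tau}+be^\tau,\qquad T(\tau)=be^\tau-ae^{-\tau}+b-a.$$

In this step, $S$ and $R$ without arguments denote the values at the fixed point $\tau$. For complex $z$ with $|z|\le1/5$, the inequality $e^{1/5}<5/4$ gives

$$|S(\tau+z)-S|\le S/4,\qquad|T(\tau+z)|\le5R/4.$$

Let $\Omega_k$ be the closed disc about $\tau$ of radius $(1-k/n)/5$. For $f$ holomorphic on $\Omega_{k-1}$, Cauchy's estimate gives

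$$\sup_{\Omega_k}|\mathcal Df|\le\frac{\varepsilon S^2}4\sup_{\Omega_{k-1}}|f|.$$

On the disc $\mathbb D=\{x:|x-S|\le S/2\}$, the function $\ell(x)=\int_0^1(x+t)^{-1}dt$ is holomorphic, with $|\ell|\le2/S$ and $|\ell'|\le4/S^2$.

We claim that for $1\le k\le n$, the function $N_k$ maps $\Omega_{k-1}$ holomorphically into $\mathbb D$, and $|N_{k+1}-N_k|\le\frac12S\varepsilon^k$ on $\Omega_k$. For $k=1$ this follows from $N_2-N_1=\mathcal D\ell(N_1)$. Suppose it holds for all indices below $k$. Then on $\Omega_{k-1}$,

$$|N_k-S|\le\frac S4+\frac S2\cdot\frac\varepsilon{1-\varepsilon}\le\frac S2.$$

The bound on $N_{k+1}-N_k=\mathcal D\bigl(\ell(N_k)-\ell(N_{k-1})\bigr)$ now follows from Cauchy's estimate and the bound on $\ell'$. The case $k=n$ gives (A.16).

*The error.* On the set $\{\eta\le1\}$, put

$$f=\ell(N)-\ell(N_n),\qquad\Phi=2\theta\eta^n/S.$$

For $r\ne r_0$ we have $f=\log(\kappa/\kappa_n)$, so we must show that $|f|<\Phi$. By Lemma A.3 and (A.16), both $N$ and $N_n$ are at least $S/(2\theta)$. Hence $|f|<2\theta/S$, and $|f|<\Phi$ wherever $\eta=1$. If $r_0$ belongs to the set, then $|f|<\Phi$ there too, because $N_n(r_0)=N(r_0)=c$.

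By (A.4) and the mean value theorem,

$$\mathcal Df=N-N_{n+1}=-\lambda f+(N_n-N_{n+1}).$$

Here $\lambda=x(x+1)$ for some $x$ between $N$ and $N_n$, so $\lambda\ge S^2/(4\theta^2)$. By (A.16),

$$|N_n-N_{n+1}|\le\frac{S\eta^n}{6\theta^2}\le\frac{S^2\Phi}{12\theta^2}.$$

Since $\Phi$ is a constant multiple of $R^nS^{-2n-1}$, (A.2) and $\eta\le1$ give

$$|\mathcal D\Phi|\le(2n+1)R\,\Phi\le\frac{S^2\Phi}{25\theta^2}.$$

So at any point of the set where $|f|=\Phi$,

$$\mathcal D(\Phi-|f|)\ge\Bigl(\frac14-\frac1{12}-\frac1{25}\Bigr)\frac{S^2\Phi}{\theta^2}>0.$$

Every point of $\{\eta\le1\}$ can be reached within that set by moving away from $r_0$, starting either at $r_0$ or at a point where $\eta=1$. The function $\Phi-|f|$ is positive at the start of such a path. The last inequality rules out a first zero along it. ∎

### A.6 The limit on algebraic approximations

*Proof of Theorem 3.4.* Fix $z\in\mathbb R$ and take $\kappa=c+z\sqrt c$. The variable $\sqrt c\,X$ has density proportional to

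$$u^{a-1}e^{zu}\exp\Bigl(u\sqrt c+(c-a-1)\log(1-u/\sqrt c)\Bigr),\qquad0<u<\sqrt c.$$

As $c\to\infty$, the last exponent tends to $-u^2/2$. For $c\ge2a+2$ it is at most $a+1-u^2/4$, because $\log(1-t)\le-t-t^2/2$. Dominated convergence gives

$$\sqrt c\;g(a,c;c+z\sqrt c)\to\rho(z):=\frac{J'(z)}{J(z)},\qquad J(z)=\int_0^\infty u^{a-1}e^{zu-u^2/2}\,du.\tag{A.17}$$

The function $\rho$ is not algebraic. Indeed, $J$ is entire, so $\rho$ is meromorphic on $\mathbb C$, and an algebraic function that is meromorphic on $\mathbb C$ is rational. But $\rho$ is the mean of an exponential family supported on $(0,\infty)$. It therefore tends to $0$ as $z\to-\infty$ and to $\infty$ as $z\to+\infty$, which no rational function does.

Suppose the theorem is false. Then there are $c_j\to\infty$, functions $f_j$, and nonzero polynomials $H_j$ of degree at most $k$, such that $H_j(r,f_j(r))=0$ for all $r$ and the uniform relative error of $f_j$ is $o(c_j^{-1/2})$. Consider the nonzero polynomials

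$$(x,z)\mapsto H_j\bigl(x/\sqrt{c_j},\ c_j+z\sqrt{c_j}\bigr),$$

and scale each so that its coefficient vector has norm one. Their degrees are at most $k$, so a subsequence converges to a nonzero polynomial $\widetilde H$.

For fixed real $z$, put $r_j=g(a,c_j;c_j+z\sqrt{c_j})$. By (A.17), $\sqrt{c_j}\,r_j\to\rho(z)$. The assumption on the error gives

$$f_j(r_j)=c_j+(z+o(1))\sqrt{c_j}.$$

Passing to the limit in the scaled equations $H_j(r_j,f_j(r_j))=0$ yields $\widetilde H(\rho(z),z)=0$ for every real $z$. Thus $\rho$ is algebraic, a contradiction. ∎
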